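# A RELAXED ALGORITHM WITH AN OPTIMAL NUMBER OF OPERATOR PRODUCTS FOR LIPSCHITZ SPLIT FEASIBILITY PROBLEMS IN UMD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple-sets split feasibility problem for a linear operator $A$ between UMD Banach spaces, a class that contains $L^p$ for $1<p<\infty$. The $t+r$ sets are level sets of $1$-Lipschitz convex functions, $\|A\|\le1$, and a solution lies in the unit ball. We show that a deterministic method, using only values and subgradients of the constraints, reduces the mean violation to $\varepsilon$ with $O(1/\varepsilon)$ products with $A$ and $A^*$. This is the same order as in Hilbert space. The two families of constraints are evaluated $O(t/\varepsilon+\varepsilon^{-\sigma_1})$ and $O(r/\varepsilon+\varepsilon^{-\sigma_2})$ times, where $\sigma_1,\sigma_2$ are cotype exponents of the spaces. In infinite dimensions the number of products has optimal order among deterministic methods. For operators from an infinite-dimensional $L^p$ space into itself, all three counts have optimal order. The method is explicit between $L^p$ spaces with the same $p$; for general UMD spaces it is obtained nonconstructively.

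**Key Words and Phrases:** Split feasibility problem, relaxed algorithm, UMD space, martingale transform, oracle complexity.

**2020 Mathematics Subject Classification:** 47J25, 46B09, 65K10, 90C25, 90C60.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Banach spaces. The multiple-sets split feasibility problem (MSFP) with level sets is:

$$\text{Find } x\in X \text{ with } c_i(x)\le 0\ (1\le i\le t) \text{ and } q_j(Ax)\le 0\ (1\le j\le r), \tag{1.1}$$

where the $c_i$ and $q_j$ are convex. The case $t=r=1$ is the split feasibility problem (SFP) of Censor and Elfving [6], and the general case comes from [7].

Byrne's CQ algorithm [5] solves the SFP in Hilbert spaces by projections and products with $A$ and $A^*$. Yang [24] relaxed it by projecting onto half-spaces $C_n,Q_n$ obtained from subgradients. Ogbuisi, Shehu and Yao [17] added a correction of Tseng's type [22]:

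$$\begin{cases} y_n=P_{C_n}(w_n-\tau_nf_n(w_n)),\\ x_{n+1}=(1-\theta)w_n+\theta y_n+\theta\tau_n(f_n(w_n)-f_n(y_n)).\end{cases}\tag{1.2}$$

Here $f_n=A^*(I-P_{Q_n})A$, and $w_n$ is obtained from $x_n$ by an inertial step at odd $n$. They proved weak convergence for the SFP and the MSFP without using $\|A\|$. Their stated motivation is speed, which raises the question of how much work a relaxed method needs.

In Hilbert spaces, order $1/\varepsilon$ products are necessary for accuracy $\varepsilon$, even for linear equations [14]. Sliding methods attain this order with $O(\varepsilon^{-2})$ subgradients of each function [12]. Woodworth and Srebro [23] proved that a deterministic method needs order $t/\varepsilon$ evaluations to minimize an average of $t$ Lipschitz functions, and they matched this bound using proximal maps.

The SFP is also posed in Banach spaces, chiefly in $L^p$ [19]. There the usual estimates deteriorate. A primal-dual method with a correction as in (1.2), such as those in [15, 18], has after $K$ rounds an error term

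$$\frac1K\sum_{k=1}^K\langle \Delta\lambda_k,A\,\Delta x_k\rangle, \tag{1.3}$$

formed from dual and primal increments. Estimating the summands one at a time and using uniform convexity gives, for $X=Y=L^p$, the rate

$$K^{-1/2-1/p^*},\qquad p^*=\max\{p,\,p/(p-1)\}.$$

We know of no better dimension-free bound when $A$ is available only through products. For general smooth convex functions on $\ell^p$, $p>2$, a loss of this kind is unavoidable [10]. Sherman [20] overcame the corresponding obstacle in $\ell^\infty$, but his method also uses the absolute values of the matrix entries.

We show that for (1.1) the loss can be avoided. Since $A$ is linear, the sum in (1.3) equals

$$\mathbb E\Big\langle\sum_k\theta_k\Delta\lambda_k,\ A\sum_k\theta_k\Delta x_k\Big\rangle,$$

where the $\theta_k$ are independent random signs. It therefore suffices to produce iterates whose increments have bounded signed sums. Bounded martingales in UMD spaces have this property on average, and we transfer it to a deterministic iteration. Under the normalization in the abstract, our results are the following.

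1. Between any two UMD spaces, mean violation $O(1/K)$ is attainable with $K$ products with each of $A$ and $A^*$, and with $O(tK+K^{\sigma_1})$ and $O(rK+K^{\sigma_2})$ constraint evaluations (Theorem 3.6). This counts queries and does not bound the remaining arithmetic.
2. Between $L^p$ spaces with the same $p\in(1,\infty)$ the method is explicit. Each step solves one monotone scalar equation per coordinate (Theorem 3.9).
3. Among deterministic methods, the product count has optimal order for all infinite-dimensional UMD spaces. All three counts have optimal order when, in addition, $Y=X$ and $X$ attains its best cotype exponent (Theorem 3.10 and Corollary 3.11).

The passage from martingale inequalities to algorithms by minimax duality comes from online learning [1, 21]; see [3] for a recent use of online bounds in oracle complexity. The closest work is that of Foster, Rakhlin and Sridharan [9], who use the UMD property to bound regret by signed sums of the *gradients*. We need a different inequality, in which signed sums of the *increments of the iterates* are subtracted from the bound. Our explicit construction follows Burkholder's method of special functions [4], used pathwise as in [2, 9].

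## 2. Preliminaries

We write $B_E$ for the closed unit ball of $E$, $|\cdot|$ for a Euclidean norm, $a^+=\max\{a,0\}$ and $p'=p/(p-1)$. For a finite sequence $(a_k)$ in $E$ and $1<p<\infty$, put

$$\operatorname{Rad}_p(a_k)=\Big(\mathbb E\Big\|\sum_k\theta_ka_k\Big\|^p\Big)^{1/p}.$$

Deleting terms does not increase this quantity. The space $E$ has *cotype* $\sigma\in[2,\infty)$ if there is $\kappa$ such that every finite sequence satisfies

$$\Big(\sum_k\|a_k\|^\sigma\Big)^{1/\sigma}\le\kappa\operatorname{Rad}_p(a_k). \tag{2.1}$$

By Kahane's inequality, changing $p$ changes only $\kappa$. The infimum of such $\sigma$ is denoted by $\sigma(E)$. We also use Khintchine's inequality: there is $k_p\ge1$ with $\mathbb E|\sum_k\theta_k\alpha_k|^p\le k_p|\alpha|^p$ for all real vectors $\alpha$.

**Definition 2.1.** A Banach space $E$ is *UMD* if there is $\beta\ge1$ such that

$$\mathbb E\Big\|\sum_{s=1}^Nv_s(M_s-M_{s-1})\Big\|^2\le\beta^2\,\mathbb E\|M_N\|^2 \tag{2.2}$$

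for all numbers $v_s\in[-1,1]$ and all $E$-valued martingales $M_1,\dots,M_N$ on finite probability spaces, where $M_0:=0$. The least such constant is $\beta(E)$.

**Lemma 2.2.** (See [11].)

(i) *A UMD space $E$ is reflexive and has finite cotype, and $\beta(E^*)=\beta(E)$.*

(ii) *For $1<p<\infty$, the spaces $L^p(\mu)$ and the Schatten class $S^p$ are UMD and have cotype $\max\{p,2\}$, with constants bounded in terms of $p$. In infinite dimensions this exponent is the least possible.*

(iii) *$\beta(\ell^\infty_d)=O(\log d)$.*

**Lemma 2.3.** (Fan [8].) *Consider a family of real-valued lower semicontinuous convex functions on a nonempty compact convex subset of a Hausdorff topological vector space. If every finite convex combination of them is nonpositive at some point, then all of them are nonpositive at a common point.*

**Lemma 2.4.** (Dvoretzky; Maurey and Pisier; see [13].) *Let $E$ be infinite-dimensional with $\sigma(E)<\infty$, and let $\sigma=2$ or $\sigma=\sigma(E)$. For every $n$ there are $a_1,\dots,a_n\in E$ with*

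$$\|\alpha\|_{\ell^\sigma}\le\Big\|\sum_l\alpha_la_l\Big\|\le2\|\alpha\|_{\ell^\sigma},\qquad\alpha\in\mathbb R^n.$$

## 3. Main results

Throughout, $X$ and $Y$ are UMD spaces, $\|A\|\le1$, and $f_i:X\to\mathbb R$, $h_j:Y\to\mathbb R$ are convex and $1$-Lipschitz. Put

$$f=\frac1t\sum_{i=1}^tf_i,\qquad h=\frac1r\sum_{j=1}^rh_j,\qquad F(x)=f(x)+h(Ax). \tag{3.1}$$

An instance of (1.1) is *admissible* if $\|A\|\le 1$, all $c_i,q_j$ are $1$-Lipschitz, and a solution lies in $B_X$. In that case we take $f_i=c_i^+$ and $h_j=q_j^+$, and call $F$ the *mean violation*.

A *schedule* is a triple $(N,K,m)$ of positive integers such that $mK$ divides $N$. It splits $\{1,\dots,N\}$ into $K$ consecutive blocks of length $b=N/K$. For a path $z=(z_1,\dots,z_N)$ set $z_0=0$, $\Delta z_s=z_s-z_{s-1}$, and

$$\bar z=\frac1K\sum_{k=1}^Kz_{kb},\qquad \bar z^{\,i}=\frac mN\sum_{\substack{1\le s\le N\\ s\equiv i\ (\mathrm{mod}\ m)}}z_{s-1}\quad(1\le i\le m).$$

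For $s$ in block $k$, let

$$v_s^i=\frac mb\,\#\{l:(k-1)b<l\le s,\ l\equiv i\ (\mathrm{mod}\ m)\}\in[0,1].$$

The coefficient of $\Delta z_s$ is $K-k+1$ in $K\bar z$ and $K-k+1-v^i_s$ in $K\bar z^{\,i}$. Hence

$$K(\bar z-\bar z^{\,i})=\sum_{s=1}^Nv_s^i\,\Delta z_s. \tag{3.2}$$

For a given exponent $p$, define

$$R(z)=\operatorname{Rad}_p(\Delta z_s),\qquad \widetilde R(z)=\operatorname{Rad}_p(z_{kb}-z_{(k-1)b}),$$

$$D(z)=\Big(\frac1m\sum_{i=1}^m\|K(\bar z-\bar z^{\,i})\|^p\Big)^{1/p},\qquad \Phi_p=R^p+\widetilde R^p+D^p .$$

**Definition 3.1.** A *$(p,\Gamma)$-selector* in $E$ for a given schedule is a deterministic rule that receives $g_1,\dots,g_N\in E^*$ one at a time and returns $z_s=z_s(g_1,\dots,g_s)\in E$, so that for all inputs

$$\sum_{s=1}^N\langle g_s,z_s-u\rangle+\Phi_p(z)\le\Gamma\qquad\forall u\in B_E. \tag{3.3}$$

Selectors take the place of projections in our algorithm. They depend on the space and the schedule, but not on the data of the problem.

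**Algorithm 3.2. Initialization:** Choose $K\ge1$ and $p\in(1,\infty)$. Let (2.1) hold in $X$ with $(\sigma_1,\kappa_1)$ and in $Y$ with $(\sigma_2,\kappa_2)$. Let $N_1,N_2$ be the least positive multiples of $tK$ and $rK$, respectively, with $N_l\ge(\kappa_lK)^{\sigma_l}$, and put $b_l=N_l/K$. Take

- a $(p,\Gamma)$-selector in $X$ for $(N_1,K,t)$;
- a $(p,\Gamma)$-selector in $Y$ for $(N_2,K,r)$;
- a $(p',\Gamma)$-selector in $Y^*$ for $(2K,K,1)$.

Set $x_0=0$, $y_0=e_0=0$ and $k:=1$.

**Step 1:** Give $-\frac12e_{k-1}$ to the selector in $Y^*$ and obtain $\lambda_{2k-1}$.

**Step 2:** For $s=(k-1)b_1+1,\dots,kb_1$, take $\xi_s\in\partial f_i(x_{s-1})$, where $i\equiv s\pmod t$. Obtain $x_s$ by giving the selector in $X$ the input

$$\xi_s/b_1\ \text{ if } s<kb_1,\qquad \xi_s/b_1+A^*\lambda_{2k-1}\ \text{ if } s=kb_1.$$

**Step 3:** For $s=(k-1)b_2+1,\dots,kb_2$, take $\zeta_s\in\partial h_j(y_{s-1})$, where $j\equiv s\pmod r$. Obtain $y_s$ by giving the selector in $Y$ the input

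$$\zeta_s/b_2\ \text{ if } s<kb_2,\qquad \zeta_s/b_2-\lambda_{2k-1}\ \text{ if } s=kb_2.$$

**Step 4:** Compute $e_k=Ax_{kb_1}-y_{kb_2}$. Give $-\frac12(e_k-e_{k-1})$ to the selector in $Y^*$ and obtain $\lambda_{2k}$. If $k=K$, output $\bar x$. Otherwise set $k:=k+1$ and go to Step 1.

**Remark 3.3.** The algorithm uses $K$ products with $A$ and $K$ with $A^*$. It uses at most $tK+(\kappa_1K)^{\sigma_1}$ subgradients of the $f_i$ in total, and at most $rK+(\kappa_2K)^{\sigma_2}$ of the $h_j$. The odd dual steps are predictions, and the even ones are corrections like the last term of (1.2).

**Lemma 3.4.** *The output of Algorithm 3.2 satisfies $F(\bar x)\le F(u)+4(\Gamma+1)/K$ for every $u\in B_X$.*

*Proof.* Choose $\varphi\in B_{Y^*}$ with $\langle\varphi,A\bar x-\bar y\rangle=\|A\bar x-\bar y\|$. Applying (3.3) at $u$ and at $Au\in B_Y$ gives

$$\frac1{b_1}\sum_s\langle\xi_s,x_s-u\rangle+\sum_k\langle\lambda_{2k-1},Ax_{kb_1}-Au\rangle+\Phi_p(x)\le\Gamma, \tag{3.4}$$

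$$\frac1{b_2}\sum_s\langle\zeta_s,y_s-Au\rangle-\sum_k\langle\lambda_{2k-1},y_{kb_2}-Au\rangle+\Phi_p(y)\le\Gamma. \tag{3.5}$$

For the third selector, note that

$$\langle\varphi-\lambda_{2k-1},e_{k-1}\rangle+\langle\varphi-\lambda_{2k},e_k-e_{k-1}\rangle=\langle\varphi-\lambda_{2k-1},e_k\rangle-\langle\Delta\lambda_{2k},e_k-e_{k-1}\rangle.$$

Thus (3.3) at $\varphi$, multiplied by $2$, reads

$$\sum_k\langle\varphi-\lambda_{2k-1},e_k\rangle+2\Phi_{p'}(\lambda)\le2\Gamma+S,\qquad S:=\sum_k\langle\Delta\lambda_{2k},e_k-e_{k-1}\rangle. \tag{3.6}$$

Add (3.4)–(3.6). The pairings with $\lambda_{2k-1}$ cancel, and $\sum_ke_k=K(A\bar x-\bar y)$. We obtain

$$\begin{aligned}&\frac1{b_1}\sum_s\langle\xi_s,x_s-u\rangle+\frac1{b_2}\sum_s\langle\zeta_s,y_s-Au\rangle+K\|A\bar x-\bar y\|\\&\qquad\le4\Gamma+S-\Phi_p(x)-\Phi_p(y)-2\Phi_{p'}(\lambda).\end{aligned} \tag{3.7}$$

We first estimate $S$. We have

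$$e_k-e_{k-1}=A(x_{kb_1}-x_{(k-1)b_1})-(y_{kb_2}-y_{(k-1)b_2}).$$

Since $A$ is linear and $\|A\|\le1$, it follows that $\operatorname{Rad}_p(e_k-e_{k-1})\le\widetilde R(x)+\widetilde R(y)$. Orthogonality of the signs and the inequalities of Hölder and Young give

$$\begin{aligned}S&=\mathbb E\Big\langle\sum_k\theta_k\Delta\lambda_{2k},\ \sum_k\theta_k(e_k-e_{k-1})\Big\rangle\\&\le R(\lambda)\big(\widetilde R(x)+\widetilde R(y)\big)\le\widetilde R(x)^p+\widetilde R(y)^p+2R(\lambda)^{p'},\end{aligned} \tag{3.8}$$

where $R(\lambda)$ is formed with the exponent $p'$.

Next, for $i\equiv s\pmod t$, the subgradient inequality and $\|\xi_s\|\le1$ yield

$$\langle\xi_s,x_s-u\rangle\ge f_i(x_{s-1})-f_i(u)-\|\Delta x_s\|.$$

By convexity and the Lipschitz condition,

$$\frac1{b_1}\sum_{i=1}^t\sum_{s\equiv i}f_i(x_{s-1})\ge\frac Kt\sum_{i=1}^tf_i(\bar x^{\,i})\ge Kf(\bar x)-D(x).$$

By Hölder's inequality, (2.1) and the choice of $N_1$,

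$$\frac1{b_1}\sum_s\|\Delta x_s\|\le KN_1^{-1/\sigma_1}\kappa_1R(x)\le R(x).$$

As $a\le1+a^p$ for $a\ge0$, these three estimates imply

$$\frac1{b_1}\sum_s\langle\xi_s,x_s-u\rangle\ge K\big(f(\bar x)-f(u)\big)-D(x)^p-R(x)^p-2. \tag{3.9}$$

The same argument in $Y$ gives

$$\frac1{b_2}\sum_s\langle\zeta_s,y_s-Au\rangle\ge K\big(h(\bar y)-h(Au)\big)-D(y)^p-R(y)^p-2. \tag{3.10}$$

Insert (3.8)–(3.10) into (3.7). The terms $\Phi$ absorb all the terms $R$, $\widetilde R$ and $D$, so

$$K\big(f(\bar x)+h(\bar y)+\|A\bar x-\bar y\|-F(u)\big)\le4\Gamma+4.$$

Finally, $h(A\bar x)\le h(\bar y)+\|A\bar x-\bar y\|$. □

It remains to find selectors whose constant does not depend on the schedule.

**Lemma 3.5.** *For every schedule, a UMD space $E$ has a $(2,3\beta(E)^2)$-selector with values in $B_E$.*

*Proof.* Let $\mathcal S$ be the set of all maps from $\bigcup_{s=1}^N(E^*)^s$ to $B_E$. This is a product of copies of $B_E$. Since $E$ is reflexive, $\mathcal S$ is convex and compact in the product of the weak topologies. For $g\in(E^*)^N$ and $u\in B_E$, define

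$$P_{g,u}(Z)=\sum_{s=1}^N\langle g_s,z_s-u\rangle+\Phi_2(z)-3\beta(E)^2,\qquad z_s=Z(g_1,\dots,g_s),\quad Z\in\mathcal S.$$

This is a norm-continuous convex function of finitely many coordinates of $Z$. It is therefore lower semicontinuous on $\mathcal S$. We need one $Z$ at which every $P_{g,u}$ is nonpositive.

A finite convex combination of these functions has the form $\mathbb E\,P_{g,u}$, where $(g,u)$ is a random pair with finitely many values. Given such a pair, define

$$Z(g_1,\dots,g_s)=\mathbb E[u\mid g_1,\dots,g_s]$$

on histories of positive probability, and $Z=0$ on all others. Then $(z_s)$ is a martingale in $B_E$, and $\mathbb E\langle g_s,z_s-u\rangle=0$ for every $s$.

Each of $R(z)^2$, $\widetilde R(z)^2$ and $D(z)^2$ is an average of expressions $\|\sum_sv_s\Delta z_s\|^2$, with coefficients in $[-1,1]$ that do not depend on $(g,u)$. For $\widetilde R$ they are signs constant on blocks, and for $D$ they are given by (3.2). By (2.2), $\mathbb E\,\Phi_2(z)\le3\beta(E)^2$.

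Hence $\mathbb E\,P_{g,u}(Z)\le0$, and Lemma 2.3 completes the proof. □

**Theorem 3.6.** *Let $X,Y$ be UMD spaces and $\beta=\max\{\beta(X),\beta(Y)\}$. Let $\|A\|\le1$, and let all $f_i,h_j$ be convex and $1$-Lipschitz. With $p=2$ and the selectors of Lemma 3.5, Algorithm 3.2 returns $\bar x\in B_X$ with*

$$F(\bar x)\le\min_{B_X}F+\frac{16\beta^2}{K},$$

*at the cost stated in Remark 3.3. In particular, for admissible instances of (1.1) and $0<\varepsilon\le1$, mean violation $\varepsilon$ is reached with*

$$O(1/\varepsilon),\qquad O(t/\varepsilon+\varepsilon^{-\sigma_1}),\qquad O(r/\varepsilon+\varepsilon^{-\sigma_2}) \tag{3.11}$$

*products, evaluations of the $c_i$, and evaluations of the $q_j$, respectively. The constants depend only on $\beta$ and the cotype exponents and constants.*

*Proof.* Since $\beta(Y^*)=\beta(Y)$, Lemma 3.4 applies with $\Gamma=3\beta^2$, and $12\beta^2+4\le16\beta^2$. For an admissible instance $\min_{B_X}F=0$, and we take $K=\lceil16\beta^2/\varepsilon\rceil$. □

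We next construct selectors explicitly in $E=L^p(\mu)$, $1<p<\infty$. Let $m_p=\min\{1,p-1\}$ and $M_p=\max\{1,p-1\}$, and define $a>1$ by $a^{\min\{p,2\}}=6M_p/m_p$. For real $z$ and a Euclidean vector $\eta$, put

$$W(z,\eta)=(a^2z^2+|\eta|^2)^{p/2}-2(z^2+|\eta|^2)^{p/2}.$$

This function is $C^1$. We write $W_v=\partial_zW+\langle\nabla_\eta W,v\rangle$ for its derivative in the direction $(1,v)$.

Given a schedule, we use coefficients $v_s^\alpha$ and weights $\pi_\alpha$ for $\alpha=-1,0,1,\dots,m$:

- $v_s^{-1}$ is the $s$-th unit vector of $\mathbb R^N$, and $\pi_{-1}=1$;
- $v_s^0$ is the $\lceil s/b\rceil$-th unit vector of $\mathbb R^K$, and $\pi_0=1$;
- $v_s^i$ is the number in (3.2), and $\pi_i=1/m$, for $1\le i\le m$.

Set $v^\alpha_{N+1}=0$ for all $\alpha$.

**Algorithm 3.7. Initialization:** Set $z_0=0$ and $\eta_0^\alpha=0$.

**Step $s$** $(1\le s\le N)$**:** On receiving $g_s\in L^{p'}(\mu)$, solve at each point of the measure space the scalar equation

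$$\sum_\alpha\pi_\alpha\,W_{v^\alpha_{s+1}}\big(z_{s-1}+\tau,\ \eta^\alpha_{s-1}+\tau v_s^\alpha\big)=-\frac{g_1+\dots+g_s}{2k_p} \tag{3.12}$$

for $\tau$. Put $z_s=z_{s-1}+\tau$ and $\eta_s^\alpha=\eta_{s-1}^\alpha+\tau v_s^\alpha$.

Equation (3.12) involves $\eta^\alpha_{s-1}$ only through its norm and its inner products with $v_s^\alpha$ and $v^\alpha_{s+1}$. So $O(m)$ real numbers per point suffice to run the algorithm.

**Lemma 3.8.** *Algorithm 3.7 is well defined and is a $(p,\Gamma_p)$-selector in $L^p(\mu)$, where $\Gamma_p$ depends only on $p$.*

*Proof.* Let $|v|,|v'|\le1$ and $\rho=(z^2+|\eta|^2)^{1/2}>0$. We claim that

$$\nabla^2W(z,\eta)[(1,v),(1,v')]\ge pM_p\,\rho^{p-2}. \tag{3.13}$$

The Hessian $H_w$ of $|w|^p$ at $w\neq0$ has eigenvalues between $pm_p|w|^{p-2}$ and $pM_p|w|^{p-2}$. Take $w=(az,\eta)$, so that $\rho\le|w|\le a\rho$. Put $d_+=(a,\frac{v+v'}2)$ and $d_-=(0,\frac{v-v'}2)$. The first term of $W$ contributes

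$$H_w[(a,v),(a,v')]=H_w[d_+,d_+]-H_w[d_-,d_-]\ge p|w|^{p-2}(m_pa^2-M_p).$$

Since $|w|^{p-2}\ge\min\{1,a^{p-2}\}\rho^{p-2}$, the choice of $a$ makes this at least $5pM_p\rho^{p-2}$. The second term of $W$ contributes at least $-4pM_p\rho^{p-2}$. This proves (3.13).

A line with direction $(1,v)$ meets the origin at most once, and along it $\rho$ is comparable to $|\tau|$ for large $|\tau|$. As $\int_1^\infty\tau^{p-2}d\tau=\infty$, (3.13) shows that

$$\tau\mapsto W_{v'}(z+\tau,\eta+\tau v)$$

is a continuous increasing bijection of $\mathbb R$. Hence (3.12) has exactly one root. Taking $v'=v$ shows also that $W$ is convex along every such line.

By induction, the value of $z_s$ at a point is a continuous function of the values of $g_1,\dots,g_s$ there, positively homogeneous of degree $1/(p-1)$. Thus $z_s$ is measurable and belongs to $L^p(\mu)$.

Let $u\in B_E$, $z_{N+1}=u$ and $\eta^\alpha_{N+1}=\eta^\alpha_N$. Write $\Psi_s=\sum_\alpha\pi_\alpha W(z_s,\eta_s^\alpha)$. Convexity along lines and (3.12) give, pointwise,

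$$2k_p(\Psi_{s+1}-\Psi_s)\ge-(g_1+\dots+g_s)(z_{s+1}-z_s),\qquad0\le s\le N.$$

For $s=0$ we have used $\nabla W(0,0)=0$. Since $\Psi_0=0$, summation yields

$$\sum_{s=1}^Ng_s(z_s-u)\le2k_p\sum_\alpha\pi_\alpha W(u,\eta_N^\alpha).$$

There is a constant $\gamma_p$ with

$$W(u,\eta)\le(a|u|+|\eta|)^p-2|\eta|^p\le\gamma_p|u|^p-\tfrac12|\eta|^p .$$

Integrating and using $\sum_\alpha\pi_\alpha=3$, we get

$$\sum_s\langle g_s,z_s-u\rangle+k_p\sum_\alpha\pi_\alpha\int|\eta_N^\alpha|^p\,d\mu\le6k_p\gamma_p.$$

The coordinates of $\eta_N^{-1}$ are the increments $\Delta z_s$, and those of $\eta_N^0$ are the block increments. By (3.2), $\eta_N^i=K(\bar z-\bar z^{\,i})$ for $i\ge1$. Khintchine's inequality and Fubini's theorem therefore show that the second term on the left is at least $\Phi_p(z)$. So (3.3) holds with $\Gamma_p=6k_p\gamma_p$. □

**Theorem 3.9.** *Let $X=L^p(\mu)$ and $Y=L^p(\nu)$ with $1<p<\infty$. Let $\|A\|\le1$, and let all $f_i,h_j$ be convex and $1$-Lipschitz. With the selectors of Algorithm 3.7 in $L^p(\mu)$, $L^p(\nu)$ and $L^{p'}(\nu)$, Algorithm 3.2 returns $\bar x\in X$ with*

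$$F(\bar x)\le\min_{B_X}F+\frac{4(\max\{\Gamma_p,\Gamma_{p'}\}+1)}{K}.$$

*For admissible instances, (3.11) holds with $\sigma_1=\sigma_2=\max\{p,2\}$ and constants depending only on $p$.*

*Proof.* Combine Lemmas 2.2(ii), 3.4 and 3.8 with Remark 3.3. □

We turn to lower bounds. A *deterministic method* chooses its queries and its output $\hat x\in X$ as arbitrary functions of the earlier answers. A query is either a product with $A$ or $A^*$, or an evaluation of one constraint at one point. An evaluation returns the value and one subgradient, chosen by the oracle.

The constructions for (a), (b) and (c) below are adapted from [14], [23] and [16], respectively. We carry them into $X$ and $Y$ by Lemma 2.4.

**Theorem 3.10.** *Let $X,Y$ be infinite-dimensional UMD spaces and $n\ge1$. For every deterministic method there is an admissible instance of (1.1) on which*

(a) *$F(\hat x)\ge1/(8n)$, if the method uses fewer than $n$ products;*

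(b) *$F(\hat x)\ge1/(8n)$, if $t\ge2$ and it uses at most $n\lfloor t/2\rfloor$ evaluations of the $c_i$;*

(c) *$F(\hat x)\ge\frac12n^{-1/\sigma(X)}$, if it uses fewer than $n$ evaluations of the $c_i$.*

*In each case the other kinds of query are unrestricted. If $Y=X$, then* (b) *and* (c) *also hold with $r,q_j$ in place of $t,c_i$.*

*Proof.* By adding idle queries we may assume that the stated budget is used in full. Let $d=n(t+2)$. Lemma 2.4 provides linear maps $J:\mathbb R^d\to Y$ and $J_1:\mathbb R^d\to X^*$ such that $\|Jw\|$ and $\|J_1w\|$ lie between $|w|/2$ and $|w|$.

Let $T=J_1^*:X\to\mathbb R^d$. Then $\|T\|\le1$. By the Hahn–Banach theorem and reflexivity, $T(B_X)$ contains the ball of radius $1/2$.

For orthonormal $u_1,\dots,u_n\in\mathbb R^d$, to be chosen, put $u_0=0$, $\delta=1/(2\sqrt n)$ and

$$\ell_1(x)=\langle u_1,Tx\rangle-\delta,\qquad\ell_k(x)=\langle u_k-u_{k-1},Tx\rangle\quad(2\le k\le n).$$

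The map $\ell=(\ell_k):X\to\mathbb R^n$ is $2$-Lipschitz. It vanishes at a point of $B_X$, because $|\delta\sum_ku_k|=1/2$. If $u_n\perp T\hat x$, then $\sum_k\ell_k(\hat x)=-\delta$, and so

$$|\ell(\hat x)|\ge\frac{\delta}{\sqrt n}=\frac1{2n}. \tag{3.14}$$

(a) Let $w_1,\dots,w_n\in\mathbb R^d$ be orthonormal, with $w_1$ fixed in advance. Set

$$Ax=\frac12\sum_{l=1}^n\langle u_l-u_{l-1},Tx\rangle Jw_l,\qquad c_i=0,\qquad q_j(y)=\Big\|y-\frac\delta2Jw_1\Big\|.$$

This instance is admissible, and $F(x)=\frac12\|J\sum_l\ell_l(x)w_l\|\ge|\ell(x)|/4$.

When the $k$-th product is requested, choose $u_k$ orthogonal to the earlier $u_l$ and to $Tx$ for all arguments $x$ of $A$ so far. Likewise choose $w_{k+1}$ orthogonal to the earlier $w_l$ and to $J^*\lambda$ for all arguments $\lambda$ of $A^*$ so far. In both cases the current argument is included.

The terms with $l>k$ then vanish, both in $Ax$ and in

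$$A^*\lambda=\frac12\sum_l\langle w_l,J^*\lambda\rangle\,T^*(u_l-u_{l-1}).$$

So the answer does not depend on later choices. After $n-1$ products, choose $u_n$ in the same way and also orthogonal to $T\hat x$. Then (3.14) gives (a).

(b) Take $A=0$ and $q_j=0$. Divide the evaluations into $n$ consecutive groups of $\lfloor t/2\rfloor$. Let $I_k$ be the set of indices not queried in group $k$, so that $\#I_k\ge t/2$. Define

$$c_i(x)=\frac12\Big(\sum_{l:\ i\in I_l}\ell_l(x)^2\Big)^{1/2}.$$

This instance is admissible. At the end of group $k$, choose $u_k$ orthogonal to the earlier $u_l$ and to $Tx$ for all points $x$ at which some $c_i$ has been evaluated. For $k=n$ require also $u_n\perp T\hat x$.

If $(i,x)$ is queried in group $k$, then $i\notin I_k$, and $\ell_l(x)=0$ for $l>k$. Hence $c_i(x)$ depends only on the terms with $l<k$, which are already fixed. The same holds for the gradient when $c_i(x)>0$. When $c_i(x)=0$ we return the subgradient $0$. The answers are therefore consistent.

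Since $0\le c_i\le|\ell|/2$, (3.14) gives

$$F(\hat x)\ge\frac{2}{|\ell(\hat x)|}\cdot\frac1t\sum_ic_i(\hat x)^2\ge\frac{|\ell(\hat x)|}4\ge\frac1{8n}.$$

(c) Take $a_1,\dots,a_n$ from Lemma 2.4 with $\sigma=\sigma(X)$, and extend their coordinate functionals to $\varphi_l\in B_{X^*}$. Let $\delta'=\frac12n^{-1/\sigma}$, $A=0$ and $q_j=0$. Let every $c_i$ equal

$$c(x)=\max_l\big(\delta'-s_l\varphi_l(x)\big),$$

with signs $s_l$ to be chosen. The point $\delta'\sum_ls_la_l\in B_X$ is a solution.

At each queried point $x$, and finally at $x=\hat x$, choose an unused index $l$ maximizing $|\varphi_l(x)|$. Fix $s_l$ so that $-s_l\varphi_l(x)=|\varphi_l(x)|$. No term fixed later can exceed this one at $x$. Thus $c(x)$ and a subgradient can be read from the terms already fixed, and $c(x)\ge\delta'$. This proves (c).

If $Y=X$, take $A=I$ and $c_i=0$, and use the functions of (b) and (c) as the $q_j$. □

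**Corollary 3.11.** *Let $X=Y$ be an infinite-dimensional UMD space that has cotype $\sigma=\sigma(X)$, and let $0<\varepsilon\le1/32$. Among deterministic methods reaching mean violation $\varepsilon$ on all admissible instances, the least worst-case numbers of products, evaluations of the $c_i$, and evaluations of the $q_j$ are*

$$\Theta(1/\varepsilon),\qquad\Theta(t/\varepsilon+\varepsilon^{-\sigma}),\qquad\Theta(r/\varepsilon+\varepsilon^{-\sigma}),$$

*with constants depending only on $X$. Algorithm 3.2 attains the three orders simultaneously. This applies to infinite-dimensional $L^p$ and $S^p$, $1<p<\infty$, with $\sigma=\max\{p,2\}$.*

*Proof.* The upper bounds are (3.11). For the lower bounds, take in each part of Theorem 3.10 the largest $n$ for which the stated error exceeds $\varepsilon$. When $t=1$ or $r=1$, the corresponding term $1/\varepsilon$ is dominated by $\varepsilon^{-\sigma}$. □

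**Remark 3.12.** (i) As in [17], the operator norm need not be known. Suppose that an instance is admissible except for the bound on $\|A\|$. For $\omega=1,2,4,\dots$, run the method on $A/\omega$, $c_i/\omega$ and $q_j(\omega\,\cdot)/\omega$ with accuracy $\varepsilon/\omega$, and stop when $F(\bar x)\le\varepsilon$. The test succeeds once $\omega\ge\|A\|$. The cost bounds grow geometrically, so (3.11) holds with $\varepsilon/\max\{1,\|A\|\}$ in place of $\varepsilon$.

(ii) The largest violation can also be reduced to $\varepsilon$ with $O(1/\varepsilon)$ products, by applying the method to $\max_ic_i$ and $\max_jq_j$. The evaluation counts in (3.11) are claimed only for the mean violation.

(iii) Algorithm 3.2 runs for a prescribed number of rounds, and we make no claim about convergence of an infinite sequence of iterates. We do not know whether the UMD property is necessary for the rate $1/K$.

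## 4. Examples

The examples below are consequences of the theorems; we report no numerical experiments.

**Example 4.1.** Let $t=r=1$, $f=0$ and $h(y)=\|y-w\|$. Suppose that $\|A\|\le1$ and that $Ax=w$ has a solution in $B_X$. Theorem 3.6 gives

$$\|A\bar x-w\|\le16\beta^2/K.$$

The instances in Theorem 3.10(a) are of this form. So the order $1/K$ found in [14] for Hilbert spaces is the exact order for every pair of infinite-dimensional UMD spaces. For $X=Y=L^4$, the termwise estimate of (1.3) gives only $K^{-3/4}$.

If $X=\ell^p$ with $2<p<\infty$ and $Y$ is a Hilbert space, then $\frac12\|A\bar x-w\|^2=O(K^{-2})$. For general convex functions with Lipschitz gradient on high-dimensional $\ell^p$ balls, no deterministic first-order method improves on $K^{-1-2/p}$ [10]. Consistent linear problems are thus strictly easier than smooth problems in these spaces, whereas in Hilbert space the two orders agree.

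**Example 4.2.** Let $X=Y=\ell_d^\infty$ with $d\ge2$, and let every row of $A$ have $\ell^1$-norm at most $1$. By Theorem 3.6 and Lemma 2.2(iii), the problem

$$\min_{\|x\|_\infty\le1}\|Ax-w\|_\infty$$

can be solved to accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log^2d)$ products with $A$ and $A^T$. No other access to the matrix is needed, in contrast to [20]. Unlike the result of [20], this is a query bound and not a bound on running time.

**Example 4.3.** Let $A=0$ and $h=0$. Theorems 3.6 and 3.10 show that minimizing an average of $t$ convex $1$-Lipschitz functions over the unit ball of an infinite-dimensional $L^p$ space, $1<p<\infty$, has deterministic complexity

$$\Theta\big(t/\varepsilon+\varepsilon^{-\max\{p,2\}}\big).$$

Mirror descent [16] applied to the full average uses order $t\,\varepsilon^{-\max\{p,2\}}$ subgradients. In $L^4$, for instance, an average of up to $\varepsilon^{-3}$ functions needs the same order of evaluations as a single function.
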